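\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\tr}{\operatorname{tr}}
\begin{document}

\begin{center}
{\Large\bf Recovery of Neuronal Models with Elastic Threshold\\ \medskip from One Eigenvalue Curve}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A constant input $\mu$ is added to the drift of a one-dimensional neuronal diffusion whose refractoriness is produced by an elastic threshold. The exponential decay rate $\Lambda(\mu)$ of the interspike interval distribution is insensitive to the reset value and to any further bounded dead time. For continuous coefficients, a regular reflecting lower barrier and a nondecreasing infinitesimal variance, it is proved that the exact values of $\Lambda$ on any interval of inputs determine the drift, the infinitesimal variance, the elasticity and the distance from barrier to threshold. This becomes false if absorbing thresholds are admitted, and also if the variance is unrestricted. When the variance is known, the drift is recovered through a Volterra equation, also for certain singular lower boundaries. The results are applied to the Wiener, Ornstein--Uhlenbeck and Feller models.
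\end{abstract}

\section{Introduction}

Dead time has complicated the interpretation of pulse trains since the early theory of particle counters \cite{Feller}. The simplest counter already suggests a way around it. If Poisson pulses of rate $\lambda$ are fed to a device that is blocked for a time $\tau$ after each registration, then
$$
P(\text{output interval}>t)=e^{-\lambda(t-\tau)},\qquad t\ge\tau .
$$
The mean interval and the counting distribution both depend on $\tau$. The decay rate of the tail does not, and it equals the one parameter of the input.

For a neuron the unknowns are functions, namely the drift $A_1$ and the infinitesimal variance $A_2$ of the membrane potential. Buonocore, Esposito, Giorno and Valerio \cite{BEGV} included refractoriness in such diffusion models by making the firing threshold $S$ elastic. The neuron fires on reaching $S$, stays refractory until it is absorbed there, and is then reset. They computed the moments of the resulting intervals and left the passage from data to model for later work. The counter example suggests a definite form of that problem. Let a constant input $\mu$ be added to the drift, with $A_2$ and the threshold unchanged, and record only
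\begin{equation}\label{tail}
\Lambda(\mu)=-\limsup_{t\to\infty}\frac1t\log P(\text{interspike interval}>t).
\end{equation}
This number is the principal eigenvalue of the diffusion. It is not affected by the reset value or by an additional bounded dead time, even if these change with the input. How much of the neuron does the curve $\Lambda$ determine?

Inference from interspike intervals has mostly been parametric (see \cite{SG} and \cite{VL}). Among nonparametric results, Bal and Chou \cite{BC} showed that a complete exit time distribution determines one coefficient, provided that the other is known and that both are known on part of the interval. Fok and Chou \cite{FC} found numerically that distributions measured under several forces improve the reconstruction. Recent work starts from two-sided exit data \cite{NV} or from mean first passage times \cite{KRS}. The closest spectral result known to us is that of McLaughlin and Rundell \cite{MR}, in which one eigenvalue, given for infinitely many boundary conditions, determines a potential. Their data sample the Weyl function of a single differential expression. Here the expression changes with $\mu$, and each input supplies only one number.

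We prove that this suffices. Among models with continuous coefficients, a regular reflecting barrier $\nu$, an elastic threshold and nondecreasing $A_2$, the values of $\Lambda$ on any interval determine $A_1$, $A_2$, $S-\nu$ and the elasticity (Theorem \ref{main}). No shape is imposed on the drift. The conclusion fails for the classical absorbing threshold, so the mechanism introduced in \cite{BEGV} to describe refractoriness also makes the model identifiable.

The proof uses both ends of the input range, which are linked by analyticity. Strong excitation holds the process against the elastic threshold, and the exponentially small terms of $\Lambda$ then reveal the drift layer by layer. This is the subject of Section 2, whose method is modeled on Simon's $A$-amplitude and local Borg--Marchenko theorem \cite{Simon,GS}. Under strong inhibition the principal eigenvalue dominates every spectral trace. In Section 3 we deduce that it determines all the other eigenvalues, and from them the noise. There we also give counterexamples for absorbing thresholds and for unrestricted noise. Section 4 deals with the three models of \cite{BEGV}.

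\section{Effect of the Input}

Let $X(t)$ be a diffusion on $(r_1,S]$ with drift $A_1(x)+\mu$ and infinitesimal variance $A_2(x)$. We write $f=A_1$ and $a=A_2/2$. Throughout, $f$ and $a$ are continuous, $f$ is bounded below, and $a$ is positive and bounded above. The scale and speed densities are
$$
h(x)=\exp\Bigl\{\int_x^S\frac{f(u)+\mu}{a(u)}\,du\Bigr\},\qquad k(x)=\frac1{a(x)h(x)} .
$$
The lower boundary is of one of the following types:
\begin{description}
\item[\it (i)] $r_1=\nu$ is a finite reflecting barrier, $f$ and $a$ are continuous on $[\nu,S]$, and $a(\nu)>0$;
\item[\it (ii)] $r_1=-\infty$, and $f(x)\to+\infty$ as $x\to-\infty$;
\item[\it (iii)] $r_1$ is finite but not of type {\it (i)}, and is reflecting if accessible.
\end{description}
In cases {\it (i)} and {\it (ii)} every real input is called admissible. In case {\it (iii)} the admissible inputs are those with $\mu+\liminf_{x\downarrow r_1}f(x)>0$.

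The threshold carries the elastic condition $\phi(S)+\kappa\phi'(S)=0$, where the elasticity $\kappa\ge0$ does not depend on $\mu$. With our normalization $h(S)=1$, it is the ratio $\beta/\alpha$ of the reflecting and absorbing coefficients of \cite{BEGV}. An absorbing threshold has $\kappa=0$. When $\kappa>0$ we put $\gamma=1/\kappa$.

An interspike interval with reset value $x<S$ is distributed as the first exit time $\widehat T_x$. By Theorem 2.2 of \cite{BEGV}, $E(\widehat T_x^{\,n})=n!\,G^n1(x)$, where
\begin{equation}\label{G}
Gg(x)=\int_x^Sh(v)\int_{r_1}^vk(u)g(u)\,du\,dv+\kappa\int_{r_1}^Sk(u)g(u)\,du .
\end{equation}
Thus (\ref{tail}) reads
$$
\Lambda(\mu)=\sup\Bigl\{\lambda\ge0:\ E\,e^{\lambda\widehat T_x}=\sum_{n\ge0}\lambda^nG^n1(x)<\infty\Bigr\}.
$$
Let $G_z$ be the operator (\ref{G}) with $S$ replaced by $z$ and $\kappa$ by $0$. Then $\psi_z=\sum_n\lambda^nG_z^n1$ is the moment generating function of the first passage time through $z$, as a function of the starting point in $(r_1,z]$.

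\begin{lemma}\label{lem1}
Let $\mu$ be admissible and $\lambda\ge0$.
\begin{description}
\item[\it (a)] If $\theta>0$ and $\lambda\le(f+\mu)\theta-a\theta^2$ on $(r_1,z]$, then $\psi_z(x)\le e^{\theta(z-x)}$.
\item[\it (b)] The function $\psi_z$ is finite when $z$ is close enough to $r_1$.
\end{description}
\end{lemma}

\begin{proof}
The function $\chi(x)=e^{\theta(z-x)}$ satisfies $\chi'<0$ and $-(\chi'/h)'\ge\lambda k\chi$. Two integrations give $\chi\ge1+\lambda G_z\chi$, and iteration proves {\it (a)}. In case {\it (ii)}, {\it (b)} follows by taking $\theta=1$. In the other cases $h(v)\int_{r_1}^vk$ is bounded near $r_1$. This is clear in case {\it (i)}. In case {\it (iii)} we have $f+\mu\ge\varepsilon>0$ near $r_1$, which gives the bound $1/\varepsilon$. Hence $G_z1\le C(z-r_1)$, and the series converges when $\lambda C(z-r_1)<1$.
\end{proof}

Choose $z$ as in {\it (b)} and continue $\psi_z$ to a solution $\phi$ on $(r_1,S]$ of
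\begin{equation}\label{ode}
a\phi''+(f+\mu)\phi'+\lambda\phi=0,\qquad -\frac{\phi'(x)}{h(x)}=\lambda\int_{r_1}^xk\phi\,du .
\end{equation}
By the strong Markov property, another choice of $z$ multiplies $\phi$ by a positive constant. Put
$$
B(\lambda,\mu)=\phi(S)+\kappa\phi'(S).
$$
We measure depth below the threshold by
$$
y=y(x)=\int_x^S\frac{du}{a(u)}\in[0,\ell),\qquad \ell\le\infty,
$$
and keep the same letters for functions of $x$ regarded as functions of $y$. Where $\phi>0$, the function $W=-\phi'/\phi$ satisfies
\begin{equation}\label{ric}
W_y=(\mu+f)W-aW^2-\lambda .
\end{equation}

\begin{lemma}\label{lem2}
For admissible inputs the following hold.
\begin{description}
\item[\it (a)] $\Lambda(\mu)$ is the least positive zero of $B(\cdot,\mu)$, and so does not depend on the reset value. The corresponding $\phi$ is positive on $(r_1,S)$.
\item[\it (b)] $\Lambda$ is real analytic.
\item[\it (c)] $\mu/\Lambda(\mu)\to\kappa$ as $\mu\to+\infty$. If $\kappa>0$ and $\lambda=\Lambda(\mu)$, then $W=\gamma$ at the threshold, and $0<W\le3\gamma$ everywhere for all large $\mu$.
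\end{description}
\end{lemma}

\begin{proof}
Choose $z$ for a pair $(\lambda',\mu')$. We have $\phi(z)=1$ and
$$
-\phi'(z)=\sum_{n\ge0}\lambda^{n+1}h(z)\int_{r_1}^zk\,G_z^n1\,du .
$$
Here $\mu$ enters only through factors $\exp\{-\mu\int_u^v1/a\}$ with $u\le v$. For $|\lambda|<\lambda'$ and $\operatorname{Re}\mu>\mu'$ the series is therefore dominated by its value at $(\lambda',\mu')$. It follows that $B$ is holomorphic in that region.

{\it (a)} Let $\lambda_1\le\infty$ be the least positive zero of $B$. If $\phi$ is positive, then it is nonincreasing by (\ref{ode}), so that $\phi\ge\phi(S)\ge B$. By continuity from $\lambda=0$, $\phi$ is positive on $(r_1,S]$ for all $\lambda\in[0,\lambda_1)$. Since $\phi=B+\lambda G\phi$, the sum $\sum_n\lambda^nG^n1$ is then at most $\phi/B$. This sum solves the differential equation, is a multiple of $\psi_z$ on $(r_1,z]$, and gives the boundary expression the value $1$. Therefore
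\begin{equation}\label{mgf}
E\,e^{\lambda\widehat T_x}=\phi(x)/B(\lambda,\mu),\qquad 0\le\lambda<\lambda_1 .
\end{equation}
The indicator $g$ of $(r_1,x]$ satisfies $Gg\ge\varepsilon g$ for some $\varepsilon>0$. So the series diverges for large $\lambda$, and $\lambda_1<\infty$. At $\lambda_1$ the solution $\phi$ is nonnegative and nontrivial, hence positive on $(r_1,S)$. Thus (\ref{mgf}) diverges as $\lambda\uparrow\lambda_1$, and $\Lambda=\lambda_1$.

{\it (b)} Let a dot denote $\partial/\partial\lambda$. The function $(\phi'\dot\phi-\phi\dot\phi')/h$ is nonnegative at $z$ and has derivative $k\phi^2$, so it is positive at $S$. When $B=0$ its value at $S$ is $\phi'(S)\dot B$. The zero is therefore simple, and the implicit function theorem applies.

{\it (c)} If $\kappa=0$, Lemma \ref{lem1}{\it (a)} with $z=S$ gives $\Lambda\ge(\mu+\inf f)^2/(4\sup a)$ for large $\mu$. Let $\kappa>0$. For large $\mu$ the same lemma applies with $\theta=3\gamma$, every $z\le S$ and every $\lambda\in[0,2\gamma\mu]$. Letting $x\uparrow z$ gives $0\le W\le3\gamma$. For a fixed $b\in(0,\ell)$, equation (\ref{ric}) then yields
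$$
W|_{y=0}=e^{-\mu b}\,W|_{y=b}+\int_0^be^{-\mu y}(\lambda+aW^2-fW)\,dy=\frac\lambda\mu+O(\mu^{-1}).
$$
Hence $B=\phi(S)(1-\kappa W|_{y=0})$ is negative at $\lambda=2\gamma\mu$. So $\Lambda<2\gamma\mu$, and the last formula at $\lambda=\Lambda$ gives $\Lambda=\gamma\mu+O(1)$.
\end{proof}

We now describe $\Lambda$ with exponential accuracy. Let $\kappa>0$ and put
$$
c(y)=\gamma^2a(y)-\gamma f(y).
$$
For a function $j(y,t)$ define $\omega(y,t)=j(y,t)-j(0,t)$ and
\begin{equation}\label{N}
N(y,t)=\bigl(2\gamma a(y)-f(y)\bigr)\,\omega(y,t)+a(y)\int_0^t\omega(y,u)\,\omega(y,t-u)\,du .
\end{equation}

\begin{theorem}\label{rep}
Let $\kappa>0$. The equation
\begin{equation}\label{j}
j(y,t)=c(y+t)+\int_0^tN(y+u,t-u)\,du
\end{equation}
has a unique continuous solution on $\{y,t\ge0,\ y+t<\ell\}$. Put $Q(t)=j(0,t)$. For every $b\in(0,\ell)$,
\begin{equation}\label{laplace}
\frac{\Lambda(\mu)}{\mu}=\gamma-\int_0^be^{-\mu t}Q(t)\,dt+O(e^{-b\mu}),\qquad \mu\to+\infty .
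\end{equation}
The restriction of $Q$ to $[0,b]$ depends only on $\kappa$ and on the coefficients at depths $y\le b$.
\end{theorem}

\begin{proof}
On the triangle $y+t\le b$ use the norm $\|j\|=\sup e^{-Lt}|j(y,t)|$. Convolution in $t$ satisfies $\|\omega_1*\omega_2\|\le b\|\omega_1\|\,\|\omega_2\|$, and the integral in (\ref{j}) has norm at most $\|N\|/L$. Given any radius larger than $\max|c|$, the right-hand side of (\ref{j}) is thus a contraction of the ball of that radius when $L$ is large. This proves existence, uniqueness and the last assertion.

To obtain (\ref{laplace}) we construct an approximate solution of (\ref{ric}) on $[0,b]$. Set
$$
J(y)=\int_0^{b-y}e^{-\mu t}j(y,t)\,dt,\qquad V(y)=\gamma+J(y)-J(0),\qquad \Lambda_b=\mu\bigl(\gamma-J(0)\bigr).
$$
By (\ref{j}) and Fubini's theorem,
$$
J(y)=\int_y^be^{-\mu(u-y)}F(u)\,du,\qquad F(u)=c(u)+\int_0^{b-u}e^{-\mu t}N(u,t)\,dt .
$$
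Hence $V_y=\mu J-F=\mu V-\Lambda_b-F$.

Let $\Omega(y)=\int_0^{b-y}e^{-\mu t}\omega(y,t)\,dt$. Uniformly in $y\in[0,b]$,
$$
V=\gamma+\Omega+O(e^{-\mu(b-y)}),\qquad
\Omega^2=\int_0^{b-y}e^{-\mu t}(\omega*\omega)(y,t)\,dt+O(e^{-\mu(b-y)}).
$$
Since $a(\gamma+\Omega)^2-f(\gamma+\Omega)=c+(2\gamma a-f)\Omega+a\Omega^2$, it follows that $F=aV^2-fV+O(e^{-\mu(b-y)})$. Therefore
$$
V_y=(\mu+f)V-aV^2-\Lambda_b+O(e^{-\mu(b-y)}),\qquad V(0)=\gamma .
$$
Take $W$ at $\lambda=\Lambda$. The difference $D=W-V$ vanishes at $y=0$ and satisfies
$$
D_y=(\mu+q)D-(\Lambda-\Lambda_b)+O(e^{-\mu(b-y)}),\qquad q=f-a(W+V).
$$
By Lemma \ref{lem2}{\it (c)}, $D$ and $q$ are bounded on $[0,b]$ uniformly for large $\mu$. Multiplying by $\exp\{-\mu y-\int_0^yq\}$ and integrating, we obtain
$$
(\Lambda-\Lambda_b)\int_0^b\exp\Bigl\{-\mu y-\int_0^yq\Bigr\}dy=O(e^{-b\mu}).
$$
The integral is at least a positive constant times $1/\mu$, and (\ref{laplace}) follows.
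\end{proof}

From now on a tilde refers to a second model satisfying our standing assumptions. Both models have the same $S$, which only fixes the origin of the voltage axis.

\begin{theorem}\label{local}
Let $\kappa>0$ and $\max(r_1,\tilde r_1)<z<S$, and suppose that $A_2=\tilde A_2$ on $[z,S]$. Then $\kappa=\tilde\kappa$ and $A_1=\tilde A_1$ on $[z,S]$ if and only if
\begin{equation}\label{rate}
\limsup_{\mu\to+\infty}\frac1\mu\log\bigl|\Lambda(\mu)-\tilde\Lambda(\mu)\bigr|\le-\int_z^S\frac{2\,du}{A_2(u)} .
\end{equation}
\end{theorem}

\begin{proof}
Put $b=y(z)$. If the elasticities and drifts agree, then $Q=\tilde Q$ on $[0,b]$, and (\ref{laplace}) gives (\ref{rate}).

Conversely, assume (\ref{rate}). Lemma \ref{lem2}{\it (c)} gives $\kappa=\tilde\kappa$. By (\ref{laplace}),
$$
\int_0^be^{-\mu t}\bigl(Q(t)-\tilde Q(t)\bigr)\,dt=O(e^{-(b-\varepsilon)\mu})\qquad\text{for every }\varepsilon>0 .
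$$
An integrable function on $[0,b]$ whose Laplace transform has this property vanishes almost everywhere \cite[Appendix 2]{Simon}. Hence $Q=\tilde Q$ on $[0,b]$.

Subtracting (\ref{j}) at $(0,y+t)$ from (\ref{j}) at $(y,t)$, and also setting $t=0$ in (\ref{j}), we find
\begin{equation}\label{strip}
j(y,t)=Q(y+t)-\int_0^yN(u,y+t-u)\,du,\qquad f(y)=\gamma a(y)-\kappa\,j(y,0).
\end{equation}
Let $d(y)=\max_{0\le t\le b-y}|j(y,t)-\tilde j(y,t)|$. At depth $y$ we have $|\omega-\tilde\omega|\le d(y)$ and $|f-\tilde f|\le\kappa\,d(y)$. All functions involved are bounded, so (\ref{N}) gives $|N-\tilde N|\le C\,d(y)$. By (\ref{strip}), $d(y)\le C\int_0^yd(u)\,du$. Gronwall's lemma gives $d=0$, and hence $f=\tilde f$ on $[0,b]$.
\end{proof}

The left-hand side of (\ref{rate}) thus locates exactly the depth at which the two drifts first differ.

We say that two models {\em have the same decay rates} if $\Lambda=\tilde\Lambda$ on a set of inputs with a finite accumulation point that is admissible for both. By Lemma \ref{lem2}{\it (b)}, the equality then holds for all inputs admissible for both.

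\begin{theorem}\label{global}
Each of the following hypotheses implies $r_1=\tilde r_1$, $A_1=\tilde A_1$ and $A_2=\tilde A_2$.
\begin{description}
\item[\it (a)] The models have the same decay rates, $\kappa>0$, and $A_2=\tilde A_2$ where both are defined. In this case also $\kappa=\tilde\kappa$.
\item[\it (b)] There are distinct $\kappa_1,\kappa_2>0$ such that the two diffusions have the same decay rates when both are given the elasticity $\kappa_i$, for $i=1,2$.
\end{description}
\end{theorem}

\begin{proof}
Under {\it (a)}, Theorem \ref{local} shows that the elasticities agree and that the drifts agree on the common interval.

Under {\it (b)}, let $j_1,j_2$ be the solutions of (\ref{j}) for the two elasticities, and let $b<\min(\ell,\tilde\ell)$. As before, $Q_i=\tilde Q_i$ on $[0,b]$. The relations $j_i(y,0)=\gamma_i^2a(y)-\gamma_if(y)$ express both $a$ and $f$ linearly through $j_1(y,0)$ and $j_2(y,0)$. The Gronwall argument therefore applies to $d_1+d_2$, and the coefficients agree as functions of $y$. Since $x=S-\int_0^ya$, they agree as functions of $x$ on the common interval.

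In either case, suppose that $\tilde r_1>r_1$. At $\lambda=\Lambda=\tilde\Lambda$, the functions $\phi$ and $\tilde\phi$ solve the same equation on $(\tilde r_1,S]$ with the same condition at $S$, so they are proportional. By (\ref{ode}), $\tilde\phi'/h\to0$ at $\tilde r_1$, whereas $\phi'/h$ is strictly negative there. This is a contradiction. The case $\tilde r_1<r_1$ is symmetric.
\end{proof}

\begin{remark}
When $A_2$ is known, the proof is a reconstruction procedure. One finds $\kappa=\lim\mu/\Lambda(\mu)$, and then $Q$ from (\ref{laplace}). Equations (\ref{N}) and (\ref{strip}) form a closed Volterra system in the depth $y$, whose solution gives the drift.
\end{remark}

\section{Effect of a Reflecting Barrier}

In this section all models are of type {\it (i)}, and we no longer assume that the noise is known. Normalize $\phi$ by $\phi(\nu)=1$ and $\phi'(\nu)=0$. This defines $\phi$ and $B$ for every complex $\lambda$.

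We use the following facts of regular Sturm--Liouville theory. The zeros $\Lambda=\lambda_1<\lambda_2<\cdots$ of $B$ are real and simple, and only the first has a positive eigenfunction. The operator $G$ is positive and of trace class in $L^2(k\,dx)$, with eigenvalues $1/\lambda_i$. Finally, $B$ is entire of order $1/2$ in $\lambda$, so that
\begin{equation}\label{prod}
B(\lambda,\mu)=\prod_{i\ge1}\Bigl(1-\frac{\lambda}{\lambda_i(\mu)}\Bigr).
\end{equation}
By (\ref{mgf}), $1/B$ is the moment generating function of $\widehat T_\nu$ (cf. \cite{Kent}).

\begin{theorem}\label{spectrum}
Let two models of type {\it (i)}, with $\kappa,\tilde\kappa\ge0$, have the same decay rates. Then $B=\tilde B$. Thus $\lambda_i(\mu)=\tilde\lambda_i(\mu)$ for all $i$ and all real $\mu$, and the first exit times from the respective barriers have the same distribution.
\end{theorem}

\begin{proof}
We first show that the principal eigenvalue dominates as $\mu\to-\infty$. From (\ref{G}),
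$$
\langle g,Gg\rangle=\kappa\Bigl(\int_\nu^Skg\Bigr)^2+\int_\nu^Sh(v)\Bigl(\int_\nu^vkg\Bigr)^2dv .
$$
Let $H$ be the positive operator with quadratic form $\int_\nu^Sh(v)\bigl(\int_v^Skg\bigr)^2dv$. The two forms agree on the hyperplane $\int_\nu^Skg=0$. Let $\Pi$ be the orthogonal projection on this hyperplane. By the min--max principle, the $i$-th eigenvalue of $\Pi G\Pi$ is at least $1/\lambda_{i+1}$. Hence
$$
\sum_{i\ge2}\frac1{\lambda_i}\le\tr\Pi H\Pi\le\tr H
=\int_\nu^S\!\int_v^S\frac1{a(u)}\exp\Bigl\{\int_v^u\frac{f+\mu}{a}\Bigr\}du\,dv .
$$
The last expression tends to $0$ as $\mu\to-\infty$. Consequently, for every $n\ge1$,
\begin{equation}\label{dom}
\tr G^n-\Lambda(\mu)^{-n}\longrightarrow0,\qquad \mu\to-\infty .
\end{equation}

Next, the kernel of $G$ with respect to Lebesgue measure is
$$
K(x,u)=\kappa\,k(u)+\int_{\max(x,u)}^Sh(v)k(u)\,dv .
$$
It is entire in $\mu$, and $|K|\le C\max(1,e^{-\ell\operatorname{Re}\mu})$, where now $\ell<\infty$. Therefore
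$$
\tr G^n=\int_{[\nu,S]^n}K(x_1,x_2)\cdots K(x_n,x_1)\,dx_1\cdots dx_n
$$
extends to an entire function of $\mu$ of exponential type, bounded for $\operatorname{Re}\mu\ge0$.

The same is true of $\tr G^n-\tr\tilde G^n$. Since $\Lambda=\tilde\Lambda$ on the real line, (\ref{dom}) shows that this difference tends to $0$ along the negative axis. It is thus bounded on the sides of each of the two left quadrants, and so inside them by the Phragm\'en--Lindel\"of principle. By Liouville's theorem it is constant, and the constant is $0$. Finally, (\ref{prod}) gives $\log B=-\sum_{n\ge1}\lambda^n\tr G^n/n$ for small $\lambda$. Hence $B=\tilde B$.
\end{proof}

The noise will be read from the Liouville--Green asymptotics of $B$, as is customary in semiclassical inverse problems (cf. \cite{CdV}). Since the coefficients are merely continuous, we use the following elementary form of that approximation.

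\begin{lemma}\label{relax}
Let $v_0$ be continuous on $[\nu,S]$. Let $v=v_R$ be uniformly bounded functions with $v'=-R\,P_R\,(v-v_0)+O(1)$ uniformly as $R\to\infty$, where $P_R$ is continuous and $P_R\ge\varepsilon>0$. Then $\int_\nu^Sv\,dx\to\int_\nu^Sv_0\,dx$.
\end{lemma}

\begin{proof}
For $x>\nu$, variation of constants gives
$$
v(x)=\int_\nu^xR\,P_R(u)\exp\Bigl\{-R\int_u^xP_R\Bigr\}v_0(u)\,du+o(1).
$$
The weight in this integral has total mass tending to $1$, and mass at most $e^{-R\varepsilon\delta}$ on $u<x-\delta$. So $v(x)\to v_0(x)$, and bounded convergence applies.
\end{proof}

\begin{theorem}\label{main}
Let two models of type {\it (i)} have the same decay rates. Then $\kappa=\tilde\kappa$, $\nu=\tilde\nu$, and $A_2$, $\tilde A_2$ have the same distribution under Lebesgue measure on $[\nu,S]$.

Suppose moreover that $\kappa>0$ and that one of the following holds: $A_2$ is constant; $A_2$ and $\tilde A_2$ are both nondecreasing; or they are both nonincreasing. Then
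$$
A_1=\tilde A_1\quad\text{and}\quad A_2=\tilde A_2\qquad\text{on }[\nu,S].
$$
\end{theorem}

\begin{proof}
Lemma \ref{lem2}{\it (c)} gives $\kappa=\tilde\kappa$, and Theorem \ref{spectrum} gives $B=\tilde B$. Fix $\zeta>0$, take $\lambda=-\zeta\mu^2$ and let $\mu\to+\infty$. Then $\phi>0$, and $v=\phi'/(\mu\phi)$ satisfies
$$
av'=\mu(\zeta-v-av^2)-fv,\qquad v(\nu)=0 .
$$
For large $\mu$ the right-hand side is positive at $v=0$ and negative at $v=2\zeta$, so $0\le v\le2\zeta$. Let $v_0(x)$ be the positive root of $v+a(x)v^2=\zeta$. Lemma \ref{relax} applies with $R=\mu$ and $P_R=1/a+v+v_0$. Since
$$
\log B=\mu\int_\nu^Sv\,dx+\log\bigl(1+\kappa\mu v(S)\bigr),
$$
we obtain
\begin{equation}\label{wkb}
\lim_{\mu\to+\infty}\frac1\mu\log B(-\zeta\mu^2,\mu)=\int_\nu^S\frac{\sqrt{1+4\zeta a(x)}-1}{2a(x)}\,dx .
\end{equation}
For each $n\ge0$, the coefficient of $\zeta^{n+1}$ in the expansion of the right-hand side at $0$ is a nonzero numerical multiple of $\int_\nu^Sa^n\,dx$. These moments are therefore the same for both models. The case $n=0$ gives $\nu=\tilde\nu$, and all cases together determine the distribution of the bounded function $a$.

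Under any of the three additional hypotheses, two continuous functions with the same distribution coincide. So $A_2=\tilde A_2$, and Theorem \ref{global}{\it (a)} gives $A_1=\tilde A_1$.
\end{proof}

Neither the elasticity nor the restriction on the noise can be omitted. For a function $g$ on $[\nu,S]$ write $\check g(x)=g(\nu+S-x)$. The first assertion of the next theorem is an instance of Siegmund's duality between absorbing and reflecting barriers \cite{Siegmund}.

\begin{theorem}\label{hard}
Consider a model of type {\it (i)} with $\kappa=0$ and constant $A_2$. Replacing $A_1$ by $\check A_1$ leaves $\Lambda$ unchanged. Conversely, any model of type {\it (i)} with the same decay rates has the same $\kappa$, $\nu$ and $A_2$, and its drift has the same distribution as $A_1$. In particular, if both drifts are monotone, then $\tilde A_1=A_1$ or $\tilde A_1=\check A_1$.
\end{theorem}

\begin{proof}
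Let $\phi$ be the principal eigenfunction and put $g=-\phi'/h$. Then $g>0$ on $(\nu,S]$ and $g'=\Lambda k\phi$. Since $a$ is constant,
$$
ag''-(f+\mu)g'+\Lambda g=0,\qquad g(\nu)=0,\qquad g'(S)=0 .
$$
So $\check g$ is a positive eigenfunction for the drift $\check f$, with the same eigenvalue.

For the converse, Theorem \ref{main} identifies $\kappa$, $\nu$ and the constant $a$, and Theorem \ref{spectrum} gives $B=\tilde B$. Fix $\eta>\max|f|$, take $\lambda=(\mu^2-2\eta\mu)/(4a)$, and write $\phi=e^{-\mu(x-\nu)/(2a)}w$. Then $B$ determines $w(S)$, and
$$
aw''+fw'=\frac{\mu(\eta+f)}{2a}\,w,\qquad w(\nu)=1,\qquad w'(\nu)=\frac{\mu}{2a}.
$$
Let $w_0$ be the solution with initial data $(1,\sqrt\mu)$. For $\mu>0$, solutions with nonnegative initial data stay nonnegative. Hence $w_0\le w\le\sqrt\mu\,w_0/(2a)$ for large $\mu$. The function $v=w_0'/(\sqrt\mu\,w_0)$ satisfies
$$
v'=\sqrt\mu\,(v_0^2-v^2)-\frac{fv}{a},\qquad v(\nu)=1,\qquad v_0=\frac{\sqrt{\eta+f}}{a\sqrt2},
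$$
and it stays in $[0,1+\max v_0]$ for large $\mu$. Lemma \ref{relax}, with $R=\sqrt\mu$ and $P_R=v+v_0$, gives
$$
\lim_{\mu\to+\infty}\mu^{-1/2}\log w(S)=\frac1{a\sqrt2}\int_\nu^S\sqrt{\eta+f(x)}\,dx .
$$
Expansion for large $\eta$ yields all the moments $\int_\nu^Sf^n\,dx$, and hence the distribution of $f$. A continuous monotone function on $[\nu,S]$ is determined by its distribution up to reflection.
\end{proof}

\begin{theorem}\label{twin}
Consider a model of type {\it (i)} with $\kappa>0$ in which $A_1-A_2/(2\kappa)$ is constant. Replacing $(A_1,A_2)$ by $(\check A_1,\check A_2)$ leaves $\Lambda$ unchanged. In particular, an elastic model with strictly increasing $A_2$ can have the same decay rates as one with strictly decreasing $A_2$.
\end{theorem}

\begin{proof}
Absorb the constant into $\mu$, so that $f=\gamma a$. At $\lambda=\Lambda$, equation (\ref{ric}) becomes
\begin{equation}\label{special}
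W_y=-(\Lambda-\mu W)+a\,W(\gamma-W),\qquad W|_{y=0}=\gamma,\qquad W|_{y=\ell}=0 .
\end{equation}
At $W=\gamma$ the right-hand side equals $\gamma\mu-\Lambda$. If this were nonnegative, $W$ could not fall below $\gamma$. Hence $\Lambda>\gamma\mu$ and $0\le W\le\gamma$. The map
$$
M(W)=\frac{\Lambda(\gamma-W)}{\Lambda-\mu W}
$$
is therefore smooth on $[0,\gamma]$, and it exchanges the endpoints. Direct computation gives
$$
\Lambda-\mu M=-M'(W)\,(\Lambda-\mu W),\qquad M(\gamma-M)=-M'(W)\,W(\gamma-W).
$$
So $y\mapsto M(W(\ell-y))$ solves (\ref{special}) with $a(y)$ replaced by $a(\ell-y)$. Reflection in $y$ is the same as reflection in $x$. Integrating this solution from $x$ to $S$ and exponentiating gives a positive eigenfunction of the reflected model, with eigenvalue $\Lambda$.
\end{proof}

\section{Application to three neuronal models}

We take $\kappa>0$ unless otherwise stated. Suppose that the coefficients are twice continuously differentiable near $S$. Equation (\ref{j}) gives $\omega(y,t)=O(y+t)$, and then $Q(t)=c(t)+O(t^2)$. Since $d/dy=-a\,d/dx$, formula (\ref{laplace}) yields
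\begin{equation}\label{expansion}
\Lambda(\mu)=\frac{\mu+f(S)}{\kappa}-\frac{a(S)}{\kappa^2}
+\frac{a(S)}{\kappa\mu}\Bigl(\frac{a'(S)}{\kappa}-f'(S)\Bigr)+O(\mu^{-2}).
\end{equation}

\subsection{Wiener model}

Let $A_1=m$ and $A_2=\sigma^2$, with a reflecting barrier at $\nu$. The solution of (\ref{j}) is the constant $c$. Hence
$$
\Lambda(\mu)=\frac{\mu+m}{\kappa}-\frac{\sigma^2}{2\kappa^2}+O(e^{-b\mu})
\qquad\text{for every }b<\frac{2(S-\nu)}{\sigma^2}.
$$
Two Wiener models with the same $\kappa$ and the same value of $m-\sigma^2/(2\kappa)$ thus have exponentially close curves. This shows that Theorem \ref{local} needs its hypothesis on the noise. Theorem \ref{main} nevertheless separates the two models, and distinguishes each of them from every other model of type {\it (i)}.

\subsection{OU model}

Let $A_1(x)=-(x-\varrho)/\vartheta$ and $A_2=\sigma^2$. By (\ref{expansion}),
$$
\Lambda(\mu)=\frac1\kappa\Bigl(\mu-\frac{S-\varrho}{\vartheta}\Bigr)-\frac{\sigma^2}{2\kappa^2}
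+\frac{\sigma^2}{2\kappa\vartheta\mu}+O(\mu^{-2}).
$$
On $(-\infty,S]$ the model is of type {\it (ii)}, and its curve identifies it among all models with the same $\sigma^2$. With a reflecting barrier, it is identified among all models of type {\it (i)}, whatever their noise.

With an absorbing threshold this fails. For the values $\vartheta=5$, $\varrho=-70$, $\nu=-80$ and $S=-50$ used in \cite{BEGV}, Theorem \ref{hard} shows that the drifts
$$
-\frac{x+70}{5}\qquad\text{and}\qquad\frac{x+60}{5}
$$
give the same decay rate for every input and every $\sigma^2$. The first has a stable resting potential, and the second an unstable one. Any positive elasticity makes their curves different.

\subsection{Feller model}

Let $A_1(x)=-(x-\varrho)/\vartheta$ and $A_2(x)=2\xi(x-\nu)$ on $(\nu,S]$. This is of type {\it (iii)}, with admissible inputs $\mu>-(\varrho-\nu)/\vartheta$ and depth $y=\xi^{-1}\log\{(S-\nu)/(x-\nu)\}$. By Theorem \ref{local}, a model with this noise and the same elasticity has the Feller drift on $[z,S]$ exactly when
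$$
\limsup_{\mu\to+\infty}\bigl|\Lambda(\mu)-\tilde\Lambda(\mu)\bigr|^{\xi/\mu}\le\frac{z-\nu}{S-\nu}.
$$
Theorem \ref{global} identifies the model from one curve if the noise is known, and from two curves otherwise. Section 3 does not apply, because the noise vanishes at $\nu$. If a reflecting barrier is placed at any level in $(\nu,S)$, one curve identifies the model among those of type {\it (i)} with nondecreasing noise.

\medskip
All these results concern exact values of $\Lambda$. Analytic continuation and Laplace inversion are ill-conditioned, and no rate of estimation from finitely many spikes is claimed. We also leave open whether reflection is the only ambiguity in Theorem \ref{hard} when the drift is not monotone.

\end{document}
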